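\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Learning MAP Perturbation Models with Gaussian Weights\\ at Every Temperature in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MAP predictor with pairwise features and Gumbel noise of scale $1/\beta$ generates an Ising model. With Gaussian weights, this is the Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta$, which was known to be learnable in polynomial time for $\beta=O(\sqrt{\log n})$. We remove the restriction on $\beta$. Our algorithm performs no inference, allows arbitrary unary potentials, and reaches total variation error $\varepsilon$ with probability $1-\delta$ in time $\poly(n,1/\varepsilon,1/\delta)$, uniformly in $\beta$. It returns a piecewise Ising model whose number of pieces depends only on $\varepsilon$ and $\delta$. For the SK model with no field, a single Ising model can be returned in polynomial time for all fixed $\varepsilon$ and $\delta$. The proof rests on a new non-asymptotic bound showing that the Gibbs distribution concentrates on a few Hamming balls of radius $O(n\log(2+\beta)/\beta^2)$.
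\end{abstract}

\section{Introduction}
A structured predictor scores exponentially many outputs and returns the best one. Adding independent Gumbel noise to the scores turns the prediction into a sample from a conditional random field (CRF) \citep{papandreou2011}. Fitting such a model by maximum likelihood calls for the partition function, and fitting it by max-margin methods calls for MAP inference. Both are intractable in general. \citet{ghoshal2018} argued that learning need not inherit this cost. They gave a polynomial-time surrogate loss with a generalization bound, for a noise scale that tends to zero as the sample grows. Their bound assumes a proposal distribution that finds outputs scoring at least as well as the observed one.

For pairwise models over $n$ binary labels, learning without inference is possible with no such assumption, provided that the noise is large. One regresses each label on the others. The cost is exponential in the \emph{width}, the largest total weight at a label divided by the noise scale \citep{klivans2017}. The standard test case for going beyond bounded width is the Sherrington--Kirkpatrick (SK) model. Here every pair of labels has an independent $N(0,1/n)$ weight and the noise scale is $1/\beta$, so the width is of order $\beta\sqrt n$. Polynomial-time learning was proved for $\beta<1/4$ by \citet{anari2024}, for $\beta<1$ by \citet{gaitonde2024}, and for $\beta=O(\sqrt{\log n})$ by \citet{chandrasekaran2025}.

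The last of these bounds contains the factor $\exp(O(\beta^2+\beta\sqrt{\log n}))$, and there is a basic reason to expect regression to break down as $\beta$ grows. A typical label feels a local field of order $\beta$. When $\beta\gg\log n$, polynomially many samples never show that label opposing its field, so regression cannot measure the weights attached to it. Yet those weights decide how probability is shared between distant groups of high-scoring outputs. It is not clear how to find that sharing without doing inference.

\paragraph{Our contributions.}
We show that the SK model can be learned in total variation distance at every temperature. The running time is $\poly(n,1/\varepsilon,1/\delta)$, with no dependence on $\beta$, and the algorithm does not need to know $\beta$ (Theorem~\ref{thm:main}). The result covers any Ising model with couplings of width $O(\log n)$ and arbitrary unary potentials, after a Gaussian perturbation of arbitrary strength is added to all couplings. The hypothesis is a list of Ising models on explicit disjoint sets of outputs, and the length of the list is independent of $n$ and $\beta$. When there are no unary potentials, we can also return a single Ising model (Theorem~\ref{thm:proper}). This proper learner runs in polynomial time for every $\beta$ and all fixed $\varepsilon,\delta$, but its exponent depends on $\varepsilon$ and $\delta$.

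Our main technical result is a clustering bound that holds for all $n$ and $\beta$ (Theorem~\ref{thm:cluster}). It implies that a few Hamming balls of radius $O(n\log n/\beta^2)$ carry almost all of the probability. At this radius, local fields vary by only $O(\log n)$ between samples in the same ball. Every label that changes inside a ball therefore has a local field of size $O(\log n)$, and regression can learn its weights. The other labels are constant on the ball, and the weights among them never have to be estimated.

\section{Preliminaries}
We fix the input of the predictor and absorb it into the unary potentials. Outputs are vectors $y\in\{-1,1\}^n$ with $n\ge2$. After division by the noise scale, the score is
\[
H(y)=\sum_{i<j}J_{ij}y_iy_j+\sum_i\theta_iy_i ,
\]
where $J$ is symmetric with zero diagonal. If the $\gamma_y$ are independent standard Gumbel variables, the maximizer of $H(y)+\gamma_y$ follows the Ising distribution $\mu(y)\propto e^{H(y)}$. Maximizing over a subset of the outputs gives $\mu$ conditioned on that subset.

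\begin{assumption}[Gaussian weights]\label{ass:model}
The vector $\theta\in\R^n$ is arbitrary, and $J=M+G$ for symmetric matrices $M,G$ with zero diagonal. The matrix $M$ is deterministic and $\max_i\sum_j|M_{ij}|\le\lambda$. The entries $(G_{ij})_{i<j}$ are independent $N(0,\sigma^2)$ variables, where $\sigma=\beta/\sqrt n$ and $\beta>0$ is arbitrary.
\end{assumption}

This assumption holds throughout, with $\theta$ and $M$ fixed before $G$ is drawn. The SK model is the case $M=0$, $\theta=0$. The learner knows $\lambda$ and receives independent samples from $\mu=\mu_G$. Probabilities are over both $G$ and the samples. Thus $G$ and one sample $y$ have joint density $\varphi(G)\mu_G(y)$, where $\varphi$ is the Gaussian density on $\R^{\binom n2}$.

A \emph{subcube} is a set of outputs obtained by fixing some labels. The remaining labels are \emph{free}. Conditioned on a subcube, $\mu$ is an Ising distribution on the free labels, with the same couplings among them.

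\begin{definition}[Piecewise Ising model]
A piecewise Ising model with $K$ pieces consists of subcubes $\cC_1,\dots,\cC_K$, probabilities $p_1,\dots,p_K$, and a quadratic score $\widehat H_a$ on each $\cC_a$. It selects $a$ with probability $p_a$ and returns the Gumbel-perturbed maximizer of $\widehat H_a$ over $\cY_a=\cC_a\setminus\bigcup_{a'<a}\cC_{a'}$.
\end{definition}

The \emph{local field} of label $i$ is $f_i(y)=\theta_i+\sum_jJ_{ij}y_j$, and its \emph{stability} is $h_i=y_if_i(y)$. For $D\subseteq[n]$, let $y^D$ be $y$ with the labels in $D$ reversed. Put $h(D)=\sum_{i\in D}h_i$ and $Q_J(D)=\sum_{i,j\in D}J_{ij}y_iy_j$, where the second sum is over ordered pairs. Define $Q_G$ and $Q_M$ in the same way. Reversing $D$ lowers the score by
\begin{equation}\label{eq:drop}
\Delta(D)=H(y)-H(y^D)=2\sum_{i\in D}\theta_iy_i+2\sum_{i\in D,\,j\notin D}J_{ij}y_iy_j=2h(D)-2Q_J(D).
\end{equation}
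We write $N(t)=|\{i:h_i\le t\}|$. All these quantities are functions of the pair $(G,y)$.

Let $b$ be any number with $b\ge\min\{1+\beta,n\}$. The choice $b=n$ is always allowed. The letter $r$ denotes a confidence parameter with
\[
r\ge r_0:=2+\lambda+\log b .
\]
In particular $|Q_M(D)|\le r|D|$. Since $\binom nj\le n^j$ and $\binom nj\beta^{-2j}\le(1+\beta^{-2})^n\le e^{\sigma^{-2}}$, we have
\begin{equation}\label{eq:count}
\binom nj\le\exp(2rj+\sigma^{-2}).
\end{equation}
Finally, $d(\cdot,\cdot)$ is Hamming distance, $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between occurrences.

\section{Clustering Bound}\label{sec:cluster}
The argument has two parts. We first show that few labels have small stability. We then modify $G$ to make those labels more stable. Because they are few, the modification costs little Gaussian probability. Because every distant competitor of $y$ must reverse many of them, it suppresses those competitors substantially. Comparing the two effects bounds the probability that the competitors held in the first place.

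\subsection{Typical weights and outputs}

\begin{lemma}\label{lem:typical}
Each of the following statements about $(G,y)$ fails with probability at most $e^{-r}$.
\begin{enumerate}[(i)]
\item For all $D$, $\Delta(D)\ge-4r|D|-\sigma^{-2}$.
\item For all $D$, $|Q_G(D)|\le2\sigma|D|\sqrt{5r|D|+\sigma^{-2}}$.
\item $\|G\|_{\mathrm{op}}\le C\sigma(\sqrt n+\sqrt r)$.
\item In every $U\subseteq[n]$ with $|U|\ge1000(r+\sigma^{-2})$, at least half of the pairs satisfy $|G_{ij}|\ge\sigma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $G$ and $D$, the map $y\mapsto y^D$ is a bijection, so $\E_{y\sim\mu}e^{-\Delta(D)}=1$. Hence
\begin{equation}\label{eq:markov}
\Pr\{\Delta(D)<-v\}\le e^{-v}\qquad(v\ge0).
\end{equation}
By \eqref{eq:count}, statement (i) fails with probability at most $\sum_{j\ge1}e^{-2rj}\le e^{-r}$.

For a fixed set of size $j$ and fixed signs on it, $Q_G$ is a centered Gaussian of variance at most $2\sigma^2j^2$. A union bound over sets and signs shows that (ii) fails with probability at most $\sum_{j\ge1}2^{j+1}e^{-3rj}\le e^{-r}$. Statement (iii) is the usual norm bound for a Gaussian matrix \citep[Section~4.4]{vershynin2018}.

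For (iv), note that $\Pr\{|G_{ij}|\ge\sigma/2\}>0.6$. By Hoeffding's inequality, a fixed set of size $m$ violates (iv) with probability at most $e^{-m(m-1)/100}\le e^{-9rm}$. There are at most $e^{3rm}$ such sets, and we sum over $m$.
\end{proof}

\subsection{Few labels have small stability}
Suppose that a large set of labels all have small stability. By \eqref{eq:drop} and Lemma~\ref{lem:typical}(i), none of its subsets has $Q_G$ very positive. The next lemma, which adapts the positive and negative discrepancy argument of \citet{bollobas2006}, then produces a subset with $Q_G$ very negative.

\begin{lemma}[Frustration]\label{lem:frustration}
There are absolute constants $C_1\ge2$ and $c_1\in(0,1]$ with the following property. Let $A$ be a symmetric $m\times m$ matrix with zero diagonal, at least half of whose off-diagonal entries have magnitude at least $\sigma/2$. Put $Q(S)=\sum_{i,j\in S}A_{ij}$. Suppose that $t\ge\sigma$, that $\sigma^2m\ge C_1t^2$, and that
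\[
Q(S)\le t|S|+t^3/\sigma^2\quad\text{for all }S\subseteq[m].
\]
Then $Q(S)\le-c_1\sigma^2m^2/t$ for some $S\subseteq[m]$.
\end{lemma}
\begin{proof}
By scaling we may take $\sigma=1$. Let $F=-\min_SQ(S)\ge0$ and $p\in[1/m,1/2]$. Form $X$ by including each index independently with probability $p$. Set $g_j=\sum_{i\in X}A_{ij}$ and $Y=\{j\notin X:g_j>0\}$. Form $Y'$ by keeping each element of $Y$ independently with probability $p$, and let $S=X\cup Y'$. Then
\[
Q(S)=Q(X)+Q(Y')+2\sum_{j\in Y'}g_j .
\]
The diagonal is zero, so $\E Q(X)=p^2Q([m])\ge-p^2F$ and $\E Q(Y')=p^2\E Q(Y)\ge-p^2F$. Also, $g_j$ is independent of the event $j\in X$. The last term therefore has mean
\[
2p(1-p)\sum_j\E(g_j)_+=p(1-p)\Big(\sum_j\E|g_j|+pQ([m])\Big)\ge\frac p2\sum_j\E|g_j|-p^2F .
\]

Call an entry large if its magnitude is at least $1/2$. At least $m/3$ rows contain at least $(m-1)/4$ large entries. Fix such a row $j$. Let $X'$ be an independent copy of $X$, with corresponding sum $g_j'$, and let $Z$ count the large entries of the row that lie in $X\triangle X'$. Given $X\triangle X'$, the terms of $g_j-g_j'$ have independent uniform signs. Khintchine's inequality gives $\E|g_j|\ge\frac12\E|g_j-g_j'|\ge\E\sqrt Z/C$. The variable $Z$ is binomial with mean at least $pm/8\ge1/8$, so $\E Z^2\le9(\E Z)^2$. By H\"older's inequality,
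\[
\E\sqrt Z\ge(\E Z)^{3/2}(\E Z^2)^{-1/2}\ge\tfrac13\sqrt{pm/8}.
\]
Altogether, for an absolute constant $c_0\in(0,1]$,
\[
\E Q(S)\ge c_0(pm)^{3/2}-3p^2F .
\]
Choose $p$ so that $pm=(4t/c_0)^2$. This is admissible if $C_1=32/c_0^2$, and the first term on the right becomes $4tpm$. The hypothesis gives $\E Q(S)\le2tpm+t^3\le3tpm$. Hence $F\ge tm/(3p)=c_0^2m^2/(48t)$.
\end{proof}

A union bound over all subsets is too weak to exclude such frustration at the precision we need. Instead we remove the frustration by changing the weights, and count only subsets of the labels whose stability is still fairly small afterwards.

\begin{lemma}[Pseudogap]\label{lem:gap}
With probability at least $1-5e^{-r}$, all statements of Lemma~\ref{lem:typical} hold and
\begin{equation}\label{eq:gap}
N(t)\le Ct^2/\sigma^2\qquad\text{for all }t\ge t_0:=\max\{r,\sigma\sqrt r\}.
\end{equation}
\end{lemma}
\begin{proof}
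Suppose that the statements of Lemma~\ref{lem:typical} hold. Among the values $t\in\{2^jt_0:j\ge0\}$, choose one that maximizes $\sigma^2N(t)/t^2$. Write $m=N(t)$ and $\kappa=\sigma^2m/t^2$. If $\kappa\le\kappa_0$, then \eqref{eq:gap} holds with constant $4\kappa_0$. We show that $\kappa>\kappa_0$ has probability at most $e^{-r}$ when $\kappa_0$ is a large absolute constant.

Assume $\kappa>\kappa_0$ and let $U=\{i:h_i\le t\}$. Then $m=|U|\ge\kappa(r+\sigma^{-2})/2$, so Lemma~\ref{lem:typical}(iv) applies to $U$. For $S\subseteq U$, equation \eqref{eq:drop} and Lemma~\ref{lem:typical}(i) give
\[
Q_G(S)=h(S)-\tfrac12\Delta(S)-Q_M(S)\le4t|S|+\sigma^{-2}.
\]
Apply Lemma~\ref{lem:frustration} to $(G_{ij}y_iy_j)_{i,j\in U}$, with $4t$ in place of $t$, and put $c=c_1/4$. We obtain a set $S$ with $|S|\le m$ such that
\begin{equation}\label{eq:before}
h_i\le t\ \text{ for } i\in S,\qquad Q_G(S)\le-c\kappa tm,\qquad N(2\kappa t)\le16\kappa^2m .
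\end{equation}
The last inequality follows from the maximality of $\kappa$, applied at the grid point in $[2\kappa t,4\kappa t)$.

Now fix $t$ and $m$, which determine $\kappa$. Also fix $y$ and a set $S$ with $|S|\le m$. Put $\omega=c\kappa t/m$, and translate $G$ by adding $\omega y_iy_j$ to $G_{ij}$ for all distinct $i,j\in S$. If $G$ satisfies \eqref{eq:before}, this has three effects. First, $\log\varphi$ increases by
\[
-\frac{\omega Q_G(S)}{2\sigma^2}-\binom{|S|}2\frac{\omega^2}{2\sigma^2}\ \ge\ \frac{\omega^2m^2}{4\sigma^2}=\frac{c^2\kappa m}4 .
\]
Second, no $\Delta(D)$ decreases, so $\mu_G(y)=1/\sum_De^{-\Delta(D)}$ does not decrease. Third, each stability increases by an amount between $0$ and $\kappa t$. The translated matrix therefore satisfies
\begin{equation}\label{eq:after}
h_i\le2\kappa t\ \text{ for } i\in S,\qquad N(2\kappa t)\le16\kappa^2m .
\end{equation}
Integrating over $G$ and summing over $y$, we find that for each fixed $S$,
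\[
\Pr\{\eqref{eq:before}\}\le e^{-c^2\kappa m/4}\Pr\{\eqref{eq:after}\}.
\]
A given pair $(G,y)$ satisfies \eqref{eq:after} for at most $(16e\kappa^2)^m$ sets $S$ of size at most $m$. So the probability that \eqref{eq:before} holds for some such $S$ is at most
\[
(16e\kappa^2)^me^{-c^2\kappa m/4}\le e^{-2m\kappa/\kappa_0},
\]
provided that $\kappa_0$ is large enough. For fixed $m$, the possible values of $\kappa$ form a geometric progression of ratio $4$. Summing over those that exceed $\kappa_0$ gives at most $2e^{-2m}$. Summing over $m\ge r$ then gives at most $e^{-r}$.
\end{proof}

\subsection{The probability of a small ball}
For a parameter $u$, define the radius $k$ and the ball $B(y)$ by
\[
k=\frac u{\sigma^2}=\frac{un}{\beta^2},\qquad B(y)=\{y':d(y,y')\le k\}.
\]
Let $\cE$ be the event in Lemma~\ref{lem:gap}, so that $\Pr\{\cE^c\}\le5e^{-r}$.

\begin{theorem}[Clustering bound]\label{thm:cluster}
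There is an absolute constant $C_0$ such that, for all $r\ge r_0$, $u\ge C_0r$ and $\zeta\in[0,r]$,
\[
\E\left[\frac{\mathbf 1_{\cE}}{\mu(B(y))+2e^{-\zeta}}\right]\le2\exp\Big(C_0\,\zeta\sqrt{r/u}\Big).
\]
\end{theorem}
\begin{proof}
Put
\[
\bar k=\max\{k,1\},\qquad s=\sigma\sqrt{r\bar k},\qquad\alpha=486\,\zeta/\bar k,\qquad\psi(t)=(1+t_+/s)^{-2}.
\]
Since $\sigma^2\bar k\ge u\ge r$, we have $\bar k\ge\sigma^{-2}$ and $s\ge t_0$. Also $\alpha/s\le486\sqrt{r/u}\le1/8$ when $C_0$ is large. For each fixed $y$, define a map $G\mapsto G'$ by
\[
G'_{ij}=G_{ij}+\frac\alpha n\,y_iy_j\big(\psi(h_i)+\psi(h_j)\big)\qquad(i\ne j),
\]
where the stabilities are computed from $(G,y)$. Let $\Delta'$ denote \eqref{eq:drop} computed from $(G',y)$. For every $D$,
\begin{equation}\label{eq:gain}
\Delta'(D)-\Delta(D)\ge\frac{2\alpha(n-|D|)}n\sum_{i\in D}\psi(h_i)\ge0 .
\end{equation}

\paragraph{Step I: distant outputs are suppressed.}
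Assume $(G,y)\in\cE$. Consider a set $D$ of size $j>k$, so that $j\ge\bar k\ge\sigma^{-2}$. By \eqref{eq:count}, the outputs $y^D$ with $|D|>k$ and $\Delta(D)>5r|D|$ have total probability at most $e^{-r}$ under $\mu_G$.

Suppose instead that $\Delta(D)\le5rj$, and let $D^-=\{i\in D:h_i<0\}$. Lemma~\ref{lem:typical} gives $\Delta(D^-)\ge-5rj$. It also bounds both $|Q_J(D)|$ and $|Q_J(D^-)|$ by $rj+5\sigma j\sqrt{rj}$. Using \eqref{eq:drop} and $r\le\sigma\sqrt{rj}$, we get
\[
\frac1j\sum_{i\in D}(h_i)_+=\frac{h(D)-h(D^-)}j\le7r+10\sigma\sqrt{rj}\le17s\sqrt{j/\bar k}.
\]
The function $\psi$ is convex on $[0,\infty)$, so
\[
\sum_{i\in D}\psi(h_i)\ge j\Big(1+17\sqrt{j/\bar k}\Big)^{-2}\ge\bar k/324 .
\]
If also $j\le2n/3$, then \eqref{eq:gain} yields $\Delta'(D)-\Delta(D)\ge\zeta$.

Let $W(y)$ be the ball of radius $2n/3$ around $y$, and put $q_G(y)=\mu_G(y)/\mu_G(W(y))$. The preceding estimates and $\zeta\le r$ give
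\begin{equation}\label{eq:step1}
q_{G'}(y)=\frac{\mu_G(y)}{\sum_{|D|\le2n/3}\mu_G(y^D)\,e^{-(\Delta'(D)-\Delta(D))}}\ \ge\ \frac{\mu_G(y)}{\mu_G(B(y))+2e^{-\zeta}} .
\end{equation}

\paragraph{Step II: the change of variables is cheap.}
Define a linear map $R:\R^{\binom n2}\to\R^n$ by $(RG)_i=\sum_jG_{ij}y_iy_j$. Then $h$ equals $RG$ plus a constant vector, and $G'=G+\frac\alpha nR^\top\psi(h)$. Since $RR^\top=(n-2)I+\mathbf 1\mathbf 1^\top$, we have $\|R\|_{\mathrm{op}}^2\le2n$. The function $\psi$ is $(2/s)$-Lipschitz, so $G'-G$ is a Lipschitz function of $G$ with constant at most $4\alpha/s\le1/2$. Hence $G\mapsto G'$ is a bi-Lipschitz bijection.

On $\cE$, inequality \eqref{eq:gap} gives
\[
\sum_i\big(1+(h_i)_+/s\big)^{-3}\le N(s)+\sum_{j\ge0}2^{-3j}N(2^{j+1}s)\le Cs^2/\sigma^2 .
\]
It follows that $\|\psi(h)\|_2\le Cs/\sigma$ and $\sum_i|\psi'(h_i)|\le Cs/\sigma^2$. Almost everywhere, the Jacobian matrix of the map is $I+\frac\alpha nR^\top\mathrm{diag}(\psi'(h))R$. It is symmetric with eigenvalues in $[1/2,1]$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$,
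\[
\log\det\frac{\partial G'}{\partial G}\ge-2\alpha\sum_i|\psi'(h_i)|\ge-C\alpha s/\sigma^2 .
\]
Next, use Lemma~\ref{lem:typical}(iii) together with $\|\psi(h)\|_2\le\sqrt n$ and $\sigma\sqrt r\le s$. In the Euclidean structure of $\R^{\binom n2}$,
\begin{align*}
\langle G,G'-G\rangle&\le\frac\alpha{\sqrt n}\|G\|_{\mathrm{op}}\|\psi(h)\|_2\le C\alpha\sigma\big(\|\psi(h)\|_2+\sqrt r\big)\le C\alpha s,\\
\|G'-G\|_2^2&\le2\alpha^2\le\alpha s .
\end{align*}
Finally, $\alpha s/\sigma^2=486\,\zeta\sqrt{r/(\sigma^2\bar k)}\le486\,\zeta\sqrt{r/u}$. Therefore, almost everywhere on $\cE$,
\begin{equation}\label{eq:step2}
\varphi(G')\det\frac{\partial G'}{\partial G}\ge\varphi(G)\exp\Big(-C\zeta\sqrt{r/u}\Big).
\end{equation}

\paragraph{Step III: normalization.}
For every $G$ we have $\sum_yq_G(y)\le2$. Indeed, $q_G(y)$ is the probability that $y$ has the largest Gumbel-perturbed score in $W(y)$. Two outputs with this property are more than $2n/3$ apart. There cannot be three, because the pairwise distances among three outputs sum to at most $2n$.

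We now change variables separately for each $y$, restrict the integral to $\cE$, and apply \eqref{eq:step1} and \eqref{eq:step2}:
\[
2\ge\sum_y\int\varphi(G')\,q_{G'}(y)\,dG'\ge e^{-C\zeta\sqrt{r/u}}\sum_y\int\frac{\mathbf 1_{\cE}\,\varphi(G)\,\mu_G(y)}{\mu_G(B(y))+2e^{-\zeta}}\,dG .
\]
The last sum is the expectation in the statement.
\end{proof}

\begin{corollary}[Covering by samples]\label{cor:cover}
Let $\eta\in(0,1/10)$ and $r=r_0+2\log(1/\eta)$. Let $y,z_1,z_2,\dots$ be independent samples from $\mu$, and take $C_0\ge1$.
\begin{enumerate}[(i)]
\item If $u=4C_0^2r$ and $K=\lceil\eta^{-2}\log(1/\eta)\rceil$, then $\Pr\{\min_{a\le K}d(y,z_a)>k\}\le8\eta$.
\item If $\theta=0$ and $u=C_0^2r\eta^{-2}\log^2(1/\eta)$, then $\Pr\{\min\{d(y,z_1),d(-y,z_1)\}>k\}\le16\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\zeta=2\log(1/\eta)$. The bound in Theorem~\ref{thm:cluster} is then $2/\eta$. By Markov's inequality,
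\[
\Pr\{\mu(B(y))\le\eta^2\}\le5e^{-r}+3\eta^2\cdot2/\eta\le7\eta .
\]
A ball of probability greater than $\eta^2$ misses all $K$ samples with probability at most $\eta$.

For (ii), the claim is trivial if $k\ge n/2$. Otherwise $B(y)$ and $B(-y)$ are disjoint and have equal probability. The quantity to be bounded is $\E v$, where $v=1-2\mu(B(y))\in[0,1]$. Take $\zeta=\log(1/\eta)$. Then
\[
\frac1{\mu(B(y))+2\eta}=\frac2{1-v+4\eta}\ge2(1+v-4\eta),
\]
so Theorem~\ref{thm:cluster} gives $\E[\mathbf 1_{\cE}(1+v-4\eta)]\le e^\eta$. Hence $\E v\le e^\eta-1+4\eta+2\Pr\{\cE^c\}\le16\eta$.
\end{proof}

\begin{remark}
For the SK model and fixed $\eta$, we may take $b=1+\beta$. The radius is then $O(n\log(2+\beta)/\beta^2)$. Up to the logarithm, this agrees with the prediction of \citet{thouless1977} that the overlap within a low-temperature state is $1-\Theta(\beta^{-2})$. The usual Gaussian integration by parts bounds the mean distance between two samples, up to a global sign, by $O(n/\beta)$. Using that radius in the next section would cost time exponential in $\beta$.
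\end{remark}

\section{An efficient learning algorithm}\label{sec:alg}
A ball of radius $k$ can contain exponentially many likely outputs, so the distribution inside it still has to be learned. We show that regression suffices for this.

\subsection{Local fields inside a ball}
The set on which two samples disagree depends on $G$. We handle this dependence with another translation of the weights.

\begin{lemma}[Field variation]\label{lem:field}
Let $y,y'$ be independent samples from $\mu$. For every $i$ and $\ell\ge0$,
\[
\Pr\big\{d(y,y')\le k\ \text{ and }\ |f_i(y)-f_i(y')|>2\lambda+10u+2\ell\big\}\le2e^{-\ell}.
\]
\end{lemma}
\begin{proof}
Fix $y,y'$ at distance at most $k$, and let $D$ be their disagreement set with $i$ removed. Put $\xi=\sum_{j\in D}G_{ij}y_j$, so that $|f_i(y)-f_i(y')|\le2\lambda+2|\xi|$. Let $V$ have entries $V_{ij}=V_{ji}=\sigma^2y_j$ for $j\in D$, and zeros elsewhere. Then
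\[
\varphi(G)e^{\pm\xi}=e^{\sigma^2|D|/2}\varphi(G\mp V).
\]
Translation by $\pm V$ changes every score by at most $\sigma^2|D|\le u$. It therefore changes every Gibbs probability by a factor of at most $e^{2u}$. Consequently,
\[
\int e^{\pm\xi}\varphi(G)\mu_G(y)\mu_G(y')\,dG\le e^{5u}\int\varphi(G)\mu_G(y)\mu_G(y')\,dG .
\]
Sum over the pairs $y,y'$ and apply Markov's inequality.
\end{proof}

\subsection{Regression on a subcube}
The following lemma is a variant of the analyses of \citet{klivans2017}, \citet{wu2019} and \citet{chandrasekaran2025}. We include a proof because we assume bounded fields only on an event of small probability.

\begin{lemma}[Regression]\label{lem:regression}
Let $L\ge1$ and $p,\tau,\delta\in(0,1)$ be given. Let $\nu$ be an Ising distribution on at most $n$ labels, with all couplings at most $L$ in magnitude. Suppose that the set $\cG=\{y:|f_i(y)|\le L\text{ for all }i\}$ satisfies $\nu(\cG)\ge p$. Then all parameters of $\nu$ can be estimated to within $\tau$, with probability $1-\delta$, using $\poly(n,e^L,1/p,1/\tau,1/\delta)$ samples and time.
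\end{lemma}
\begin{proof}
Since $\cG$ is nonempty, the unary parameters are at most $nL$ in magnitude. Fix $i$. Minimize the logistic risk $\E\log(1+e^{-2y_ig(y)})$ over affine functions $g$ of the other labels, with coefficients in $[-nL,nL]$. The true field $f_i$ is a minimizer. The problem is convex, with polynomially bounded diameter and Lipschitz constant. Projected stochastic gradient descent therefore reaches excess risk $\tau'$ with probability $1-\delta/n$ in $\poly(n,L,1/\tau',1/\delta)$ steps \citep[Chapter~14]{shalev2014}.

The excess risk is the mean Kullback--Leibler divergence between the true and fitted conditional laws of $y_i$. Pinsker's inequality gives $\E(\tanh g-\tanh f_i)^2\le2\tau'$. Put $\chi(y)=\min\{1,(g(y)-f_i(y))^2\}$. The derivative of $\tanh$ is at least $e^{-8L}$ on $[-4L,4L]$, so
\[
\sum_{y:\,|f_i(y)|\le3L}\nu(y)\chi(y)\le2\tau'e^{16L}.
\]
For $y\in\cG$ and $j\ne i$, we have $|f_i(y^{\{j\}})|\le3L$ and $\nu(y^{\{j\}})\ge e^{-2L}\nu(y)$. Averaging over $\cG$, we find an output $y$ with
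\[
\chi(y)+\sum_{j\ne i}\chi(y^{\{j\}})\le2n\tau'e^{18L}/p .
\]
Choose $\tau'$ to make the right side equal to $(\tau/n)^2$. The affine function $g-f_i$ is then at most $\tau/n$ in magnitude at $y$ and at each $y^{\{j\}}$. Its linear coefficients are therefore at most $\tau/n$ in magnitude, and its constant term is at most $\tau$.
\end{proof}

\subsection{Learning at every temperature}
Given $\varepsilon,\delta\in(0,1/2)$, set $\eta=\varepsilon\delta/2000$ and $b=n$. Take $u$ and $K$ from Corollary~\ref{cor:cover}(i), and define
\begin{gather*}
m=\big\lceil CK^2\varepsilon^{-2}\big(nK+\log(1/\delta)\big)\big\rceil,\qquad\ell=\log(50n^2Km/\delta),\\
\rho=2\lambda+10u+2\ell,\qquad L=\ell+2\rho,\qquad p=\frac\varepsilon{32K}.
\end{gather*}
None of these numbers depends on $\beta$, and $L=O(\lambda+\log(n/\varepsilon\delta))$. The radius $k$ does depend on $\beta$, so the algorithm selects a radius from the data.

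\begin{algorithm}[H]
\caption{Learning without inference}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $K$ samples $z_1,\dots,z_K$, called centers, and a data set $\mathsf S$ of $m$ further samples.
\State Find the least integer $\hat k\ge0$ such that all but at most $\varepsilon m/16$ points of $\mathsf S$ lie within distance $\hat k$ of some center. Assign each covered point to the first such center.
\State Discard every center that has fewer than $\varepsilon m/(16K)$ assigned points.
\State For each remaining center $z_a$, let $T_a$ be the set of labels on which some assigned point differs from $z_a$. Let $\cC_a$ be the subcube through $z_a$ with free labels $T_a$.
\State Using fresh samples that fall in $\cC_a$, estimate the parameters of $\mu(\cdot\mid\cC_a)$ to within $\tau=\varepsilon/(16n^2)$ by Lemma~\ref{lem:regression}. Call the resulting score $\widehat H_a$.
\State Among fresh samples that fall in $\bigcup_a\cC_a$, let $p_a$ be the fraction that fall in $\cY_a$.
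\State \Return the piecewise Ising model $(\cC_a,p_a,\widehat H_a)_a$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time learning]\label{thm:main}
Under Assumption~\ref{ass:model}, for every $\beta>0$ and $\theta\in\R^n$, Algorithm~\ref{alg:main} uses $\poly(n,e^\lambda,1/\varepsilon,1/\delta)$ samples and time. With probability at least $1-\delta$, it returns a piecewise Ising model $\hat\mu$ with $\TV(\hat\mu,\mu)\le\varepsilon$. The number of pieces is $O\big((\varepsilon\delta)^{-2}\log(1/\varepsilon\delta)\big)$.
\end{theorem}
\begin{proof}
For a subcube $\cC$, let $\cG(\cC)$ be the set of $y\in\cC$ with $|f_i(y)|\le L$ for every free label $i$. Each of the following events fails with probability at most $\delta/5$.
\begin{enumerate}[(a)]
\item We have $\hat k\le k$. By Corollary~\ref{cor:cover}(i), the fraction of $\mathsf S$ that is farther than $k$ from all centers has mean at most $\varepsilon\delta/100$, and Markov's inequality applies.
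\item All stabilities of all centers and all points of $\mathsf S$ are at least $-\ell$. Whenever a center and a point of $\mathsf S$ are within distance $k$, their local fields differ by at most $\rho$. If $k\ge1$, then all $|J_{ij}|\le L$. These claims follow by a union bound from \eqref{eq:markov}, from Lemma~\ref{lem:field}, and from the Gaussian bound $\Pr\{|G_{ij}|>u+\ell\}\le2e^{-\ell}$, which holds when $\sigma^2\le u$.
\item The frequency in $\mathsf S$ of every set $\cG(\cC)$, and of every union of at most $K$ subcubes, is within $p$ of its probability under $\mu$. Given $G$, this is a fixed family of at most $2\cdot4^{nK}$ sets, so Hoeffding's inequality applies.
\end{enumerate}
Assume (a)--(c). Fix a remaining center $z=z_a$ and a label $i\in T_a$. Some point $y$ assigned to $z$ has $y_i=-z_i$. By (b),
\[
-\ell\le z_if_i(z)\le z_if_i(y)+\rho=-y_if_i(y)+\rho\le\ell+\rho .
\]
It follows that $|f_i(y')|\le\ell+2\rho=L$ for every point $y'$ assigned to $z$. All these points therefore lie in $\cG(\cC_a)$. They make up a fraction at least $2p$ of $\mathsf S$, so (c) gives $\mu(\cG(\cC_a))\ge p$.

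If $T_a$ is empty, there is nothing to estimate. Otherwise $k\ge1$, so all couplings are bounded by $L$ and Lemma~\ref{lem:regression} applies to $\mu(\cdot\mid\cC_a)$. A fresh sample falls in $\cC_a$ with probability at least $p$. Thus a fixed budget of $\poly(n,e^L,K,1/\varepsilon,1/\delta)$ samples makes Step~5 succeed for all centers with probability $1-\delta/5$. The estimated score is then within $n^2\tau=\varepsilon/16$ of the true score on $\cC_a$, up to an additive constant. On each nonempty $\cY_a$, the estimated and true conditional distributions are consequently within $\varepsilon/8$ in total variation.

The remaining subcubes contain a fraction at least $1-\varepsilon/8$ of $\mathsf S$. By (c), their union has probability at least $1-\varepsilon/4$. With polynomially many samples and probability $1-\delta/5$, Step~6 estimates the distribution of the piece, conditioned on this union, to within $\varepsilon/8$. The three errors add up to at most $\varepsilon/2$. Finally, $e^L$ and $K$ are polynomial in $n$, $e^\lambda$, $1/\varepsilon$ and $1/\delta$.
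\end{proof}

\subsection{Returning a single model}
When $\theta=0$, a larger radius reduces the cover to one ball and its mirror image. A single Ising model can represent both.

\begin{theorem}[Proper learning]\label{thm:proper}
Suppose that Assumption~\ref{ass:model} holds with $\theta=0$. Let $\eta=\varepsilon\delta/2000$, and let a number $b\ge\min\{1+\beta,n\}$ be given. There is an algorithm that returns, with probability at least $1-\delta$, an Ising model on $\{-1,1\}^n$ within total variation distance $\varepsilon$ of $\mu$. Its sample size and running time are at most
\[
\poly(n)\cdot\big(be^\lambda/\eta\big)^{O(\eta^{-2}\log^2(1/\eta))}.
\]
In particular, taking $b=n$, the SK model is properly learnable in polynomial time for all fixed $\varepsilon$ and $\delta$, uniformly over $\beta>0$.
\end{theorem}
\begin{proof}
Take $K=1$ and take $u$ from Corollary~\ref{cor:cover}(ii). Define $m,\ell,\rho,L,p$ by the same formulas as before. Run Steps~1--5 of Algorithm~\ref{alg:main} with one change: before Step~2, replace each $y\in\mathsf S$ by whichever of $y$ and $-y$ is closer to the center $z$. Let $\cC$ be the resulting subcube, with free labels $T$.

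Event (a) in the previous proof follows from Corollary~\ref{cor:cover}(ii). Given $G$, the output $-y$ is also distributed according to $\mu$, so (b) holds for both signs of every point. Our choice of $\ell$ allows for the doubled union bound. Apply (c) to the original samples and to the sets $\cC'\cup(-\cC')$ and $\cG(\cC')\cup(-\cG(\cC'))$, where $\cC'$ ranges over all subcubes. The same argument as before gives $\mu(\cC\cup(-\cC))\ge1-\varepsilon/4$ and, by symmetry, $\mu(\cG(\cC))\ge1/4$. Step~5 therefore returns couplings $\hat J_{ij}$ and unary parameters $\hat\theta_i$ on $T$ whose distribution is within $\varepsilon/8$ of $\mu(\cdot\mid\cC)$.

If $T=[n]$, return this model. Otherwise pick $i_0\notin T$, and return the model with no unary terms and the following couplings:
\[
\hat J_{ij}\ \text{ for }i,j\in T,\qquad z_{i_0}\hat\theta_i\ \text{ between }i_0\text{ and }i\in T,\qquad z_{i_0}z_j\log(4n/\varepsilon)\ \text{ between }i_0\text{ and }j\notin T\cup\{i_0\}.
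\]
Each label of the last kind is a leaf attached to $i_0$. Hence this model gives probability at least $1-\varepsilon/4$ to $\cC\cup(-\cC)$. Like $\mu$, it is invariant under $y\mapsto-y$. Conditioned on $\cC$, it is the distribution estimated in Step~5. Its distance from $\mu$ is therefore at most $\varepsilon/4+\varepsilon/8+\varepsilon/4$. The cost is $\poly(n,1/\eta)\,e^{O(u)}$, which is the stated bound.
\end{proof}

\begin{remark}
For the SK model with $\beta=n^{o(1)}$, take $b=1+\beta$ and let $\varepsilon$ and $\delta$ tend to zero slowly. Theorem~\ref{thm:proper} then gives proper learning with vanishing error in a fixed polynomial time.
\end{remark}

\section{Related Work}
MAP perturbation models were introduced by \citet{papandreou2011} and developed by \citet{hazan2016}, among others. Our starting point is the question of \citet{ghoshal2018}, whether such models can be learned without solving the inference problem. Their setting allows general features and inputs, and their guarantee bounds the loss under an assumption on a proposal distribution. We treat pairwise features with Gaussian weights and learn the whole output distribution with no such assumption.

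Efficient learning of Ising models without correlation decay goes back to \citet{bresler2015}, with improvements by \citet{vuffray2016}, \citet{klivans2017} and \citet{wu2019}. \citet{devroye2020} showed that $O(n^2/\varepsilon^2)$ samples always suffice in total variation if computation is unlimited. For the SK model, the widest range of temperatures known to us is $\beta=O(\sqrt{\log n})$, due to \citet{chandrasekaran2025}. Their method also recovers the parameters, which ours does not attempt, and we use their idea of bounding typical local fields in place of the width. \citet{daskalakis2025} improve the sample size for $\beta$ below about $0.295$.\footnote{One sentence of that paper quotes the range of \citet{chandrasekaran2025} as $O(\sqrt n)$. The bound in the original is polynomial for $\beta=O(\sqrt{\log n})$.} \citet{koehler2025} learn multimodal Ising models under a higher-order spectral gap for the Glauber dynamics. We need no mixing property, even inside a cluster.

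The quadratic law in Lemma~\ref{lem:gap} was predicted from stability considerations by \citet{thouless1977} and \citet{palmer1979}. The frustration among labels of small stability is studied in the physics literature by \citet{yan2015}. Rigorous decompositions of mean-field spin glasses into pure states are due to \citet{talagrand2010} and \citet{jagannath2017}. Those results concern the limit $n\to\infty$ at fixed temperature, whereas learning requires a bound that remains valid when $\beta$ grows with $n$. Step~III in the proof of Theorem~\ref{thm:cluster} is a weighted form of the classical Caro--Wei argument for independent sets.

\section{Concluding remarks}
For dense Gaussian weights, small noise is no obstacle to learning without inference. Our results leave open whether a single Ising model can be returned in time polynomial in $1/\varepsilon$ as well as $n$. They also concern a fixed input, and it would be valuable to extend them to unary potentials that vary with the input, and to sparse or higher-order features. Finally, we do not claim that the learned model can be sampled efficiently. \citet{risteski2026} show that, for worst-case Ising models, learning to sample can be hard even when the parameters are known.

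\end{document}
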